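# A Short Proof of the Bias and Variance Expansions for Principal Component Analysis with Measurement Error

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hellton & Thoresen (2014) gave six formulas for the bias and variance of principal component eigenvalues, loadings and scores under additive measurement error of scale $\sigma\to0$. We give a short proof, with remainders $O(\sigma^3)$, for a fixed data matrix, a simple eigenvalue, and independent error vectors with mean zero, a common covariance matrix and finite moments of all orders. The changes in the eigenvalue and the eigenvector are combined into one vector, and the exact equation for this vector is averaged. Only first-order approximations are then needed, and the only perturbation result quoted is Weyl's inequality. Four of the formulas are obtained as published. The two for the bias of the loadings and scores are false as printed; we give counterexamples and prove the corrected versions.

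*Key words:* bias, eigenvalues, eigenvectors, measurement error, principal component analysis, reduced resolvent

## 1. Introduction

Principal component analysis (PCA) is routinely applied to data recorded with error, such as gene expression measurements and chemical spectra. The loadings are then interpreted, and the scores are passed on to regression or classification. It is therefore useful to know how far the error moves these quantities, both systematically and at random.

Faber *et al.* (1995) studied the bias of the eigenvalues under homogeneous error. Hellton & Thoresen (2014), from now on HT, treated normal errors with an arbitrary covariance matrix. Their main results, Theorems 2 and 3, give the leading bias and variance of the eigenvalues, loadings and scores. They first expand each of the three to second order, as single and double sums over the eigenvectors, and then derive the moments from these expansions.

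Related problems have been approached with heavier tools. For homogeneous normal noise, Bru (1989) and Lai & Mangoubi (2025) used stochastic calculus, and Koltchinskii & Xia (2015) used contour integrals of the resolvent. Liu *et al.* (2026) used local laws to bound the eigenspace bias caused by independent, heterogeneous noise entries. These works have other aims and do not cover the correlated errors of HT.

In this paper, we prove the two theorems of HT for a fixed data matrix and a simple eigenvalue, with normality relaxed to finite moments. The proof reduces the eigenvalue and eigenvector formulas to the mean and variance of one vector, both of which follow from one matrix identity. The scores require one further covariance. Two of the published formulas have to be corrected, and Section 4 shows that this is unavoidable.

## 2. Principal component analysis

Let $X=[X_1,\dots,X_n]$ be a $p\times n$ data matrix, where $p>n$ is allowed. The matrix $S=XX^T/n$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $v_1,\dots,v_p$. The loadings are the coordinates $v_{jk}$ of $v_j$, and the scores are the coordinates $Z_{jk}$ of $Z_j=v_j^TX$.

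We observe $W=X+\sigma U$, so that $S_W=WW^T/n$ equals $S+D$, where

$$
D=\sigma A+\sigma^2B,\qquad A=\frac1n\sum_{r=1}^n\left(X_rU_r^T+U_rX_r^T\right),\qquad B=\frac1n\sum_{r=1}^nU_rU_r^T. \tag{1}
$$

Fix an index $i$ and assume the following.

**(A1)** The matrix $X$ is fixed, and $\lambda_i$ is a simple eigenvalue of $S$.

**(A2)** The columns $U_1,\dots,U_n$ of $U$ are independent, with mean zero, covariance matrix $\Sigma$ and finite moments of all orders.

This includes the setting of HT, where the errors are normal, the non-zero eigenvalues are distinct and all moments are conditional on $X$. Limits are taken as $\sigma\to0$, and the implied constants may depend on $X$ and the distribution of $U$.

Write $\lambda=\lambda_i$ and $v=v_i$. Let $\lambda_W$ be the $i$th largest eigenvalue of $S_W$, and let $u$ be a corresponding unit eigenvector, chosen measurably with $t=v^Tu\ge0$. The eigenvector expansion of HT has no correction along $v$, which amounts to using $u/t$. As this vector need not have an expectation (Section 4), we cap the scaling factor and put

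$$
v_W=\frac{u}{\max(t,1/2)},\qquad Z_W=v_W^TW. \tag{2}
$$

For each fixed $U$, the cap is inactive when $\sigma$ is small, so it changes no Taylor coefficient. Unit-length eigenvectors are covered in Remark 2. The changes of interest are

$$
\delta=\Delta\lambda_i=\lambda_W-\lambda,\qquad e=\Delta v_i=v_W-v,\qquad \Delta Z_i=Z_W-Z_i.
$$

### 2.1. Perturbation problem

The ingredients of the proof are classical. The reduced resolvent and the rearranged eigenvalue equation below belong to Rayleigh–Schrödinger theory (Kato, 1966). Exact identities of this kind were used for covariance operators by Hall & Horowitz (2007) and Wahl (2019), and the latter also gives remainder bounds for perturbations of any size. Averaging a random eigenvalue equation before solving it is the idea of the hierarchy methods surveyed by Boyce (1968), and Cox & Snell (1968) obtained the bias of likelihood estimators in a similar way. Computing error moments in matrix form follows Stewart (1990). Our contribution is to combine these ideas into a short, complete proof and to correct the two formulas.

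Put $d_j=\lambda_i-\lambda_j$, $c_{jl}=v_j^T\Sigma v_l$ and

$$
P=vv^T,\qquad R=\sum_{j\ne i}\frac{v_jv_j^T}{d_j},
$$

so that $Rv=0$ and $R(\lambda I-S)=I-P$. The eigenvalue equation $(S+D)(v+e)=(\lambda+\delta)(v+e)$ can be rearranged as

$$
y:=\delta v+(\lambda I-S)e=Dv+(D-\delta I)e. \tag{3}
$$

The first expression shows that $y$ records both changes. In the second, $Dv$ has the exact mean $\sigma^2\Sigma v$, and the other term is a product of two small factors. First-order approximations of these factors therefore determine the mean of $y$ to second order.

To control the remainders, write $Y=O_*(\sigma^a)$ if there is a fixed polynomial $q$ such that $\|Y\|\le\sigma^aq(\|U\|)$ for **all** $U$ and all $0<\sigma\le1$. Here $\|\cdot\|$ is the Euclidean or operator norm.

**Lemma 1.** *Under (A1),*

$$
\delta=v^Ty,\qquad e=Ry+O_*(\sigma^3),\qquad y=\sigma Av+O_*(\sigma^2). \tag{4}
$$

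*See Appendix A for the proof.*

**Theorem 1.** *Under (A1) and (A2), $\mathbb E\,y=\sigma^2\mu+O(\sigma^3)$ and $\operatorname{Var}y=\sigma^2\Gamma+O(\sigma^3)$, where*

$$
\begin{aligned}
\mu&=\Sigma v+\frac1n\left\{\lambda\operatorname{tr}(R\Sigma)\,v+\operatorname{tr}(RS)\,\Sigma v+(S-2\lambda I)R\Sigma v\right\},\\
\Gamma&=\frac1n\left\{\lambda(P\Sigma+\Sigma P+\Sigma)+c_{ii}S\right\}.
\end{aligned} \tag{5}
$$

*See Appendix B.1 for the proof.*

Applying $v^T$ and $R$ to (5) gives the main theorem. Theorems 2 and 3 and formulas (6)–(11) are numbered as in HT.

**Theorem 2 (Eigenvalues and eigenvectors).** *Under (A1) and (A2), with the scaling (2),*

$$
\mathbb E\,\Delta\lambda_i=\sigma^2c_{ii}+\frac{\sigma^2}{n}\sum_{j\ne i}\frac{\lambda_ic_{jj}+\lambda_jc_{ii}}{d_j}+O(\sigma^3), \tag{6}
$$

$$
\operatorname{Var}\Delta\lambda_i=\frac{4\lambda_i\sigma^2}{n}c_{ii}+O(\sigma^3), \tag{7}
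$$

$$
\mathbb E\,\Delta v_i=\sigma^2\sum_{j\ne i}b_jv_j+O(\sigma^3),\qquad b_j=\frac{c_{ji}}{d_j}\Bigg(1-\frac2n+\frac1n\sum_{l\ne i,j}\frac{\lambda_l}{d_l}\Bigg), \tag{8}
$$

*and, for $k=1,\dots,p$,*

$$
\operatorname{Var}\Delta v_{ik}=\frac{\sigma^2}{n}\sum_{j\ne i}\frac{\lambda_jc_{ii}+\lambda_ic_{jj}}{d_j^2}v_{jk}^2+\frac{\sigma^2}{n}\sum_{\substack{j<l\\ j,l\ne i}}\frac{2\lambda_ic_{jl}}{d_jd_l}v_{jk}v_{lk}+O(\sigma^3). \tag{9}
$$

*See Appendix B.2 for the proof.*

**Theorem 3 (Scores).** *Under (A1) and (A2), with the scaling (2),*

$$
\mathbb E\,\Delta Z_i=\sigma^2\sum_{j\ne i}b_jZ_j+\frac{\sigma^2}{n}\sum_{j\ne i}\frac{c_{ji}Z_j+c_{jj}Z_i}{d_j}+O(\sigma^3), \tag{10}
$$

*and, for $k=1,\dots,n$,*

$$
\begin{aligned}
\operatorname{Var}\Delta Z_{ik}={}&\frac{\sigma^2}{n}\sum_{j\ne i}\frac{\lambda_jc_{ii}+\lambda_ic_{jj}}{d_j^2}Z_{jk}^2+\frac{\sigma^2}{n}\sum_{\substack{j<l\\ j,l\ne i}}\frac{2\lambda_ic_{jl}}{d_jd_l}Z_{jk}Z_{lk}\\
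&+\sigma^2c_{ii}+\frac{2\sigma^2}{n}\sum_{j\ne i}\frac{c_{ji}Z_{ik}+c_{ii}Z_{jk}}{d_j}Z_{jk}+O(\sigma^3).
\end{aligned} \tag{11}
$$

*See Appendix B.3 for the proof.*

*Remark 1.* Formulas (6), (7), (9) and (11) are those of HT. In the double sums of (8) and (10), HT print $\lambda_jc_{li}$ where we have $\lambda_lc_{ji}$. In the last sum of (10), they print $c_{ji}Z_i$ where we have $c_{jj}Z_i$. All other terms agree.

*Remark 2.* If the unit vector $u$ replaces $v_W$, the only changes are that $-\sigma^2\kappa v_i$ is added to (8) and $-\sigma^2\kappa Z_i$ to (10), where

$$
\kappa=\frac1{2n}\sum_{j\ne i}\frac{\lambda_jc_{ii}+\lambda_ic_{jj}}{d_j^2}.
$$

This is shown in Appendix B.4.

*Remark 3.* The deterministic expansions in Lemma 1 and Theorem 1 of HT are a by-product. Inserting (4) into the right side of (3) gives

$$
y=\sigma Av+\sigma^2\{Bv+ARAv-(v^TAv)RAv\}+O_*(\sigma^3),
$$

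and (4) and (2) turn this into expansions of $\lambda_W$, $v_W$ and $Z_W$. The term $RARAv$ is a double sum with numerators $(v_j^TAv_l)(v_l^TAv_i)$. HT print $(v_j^TAv_l)(v_j^TAv_i)$, which accounts for the first difference in Remark 1.

## 3. Implications

The corrections leave the variances and the eigenvalue bias unchanged. They have the following consequences under (A1) and (A2).

### 3.1. Loadings

By (8), the leading bias along $v_j$ depends on $\Sigma$ only through $v_j^T\Sigma v_i$. It therefore vanishes for all $j\ne i$ whenever $v_i$ is an eigenvector of $\Sigma$, however the errors are correlated in the other directions. For unit-length loadings, only the shrinkage $-\sigma^2\kappa v_i$ then remains at order $\sigma^2$.

### 3.2. Scores

For homogeneous error, $\Sigma=I$, the printed version of (10) has no term of order $\sigma^2$. The corrected version, combined with Remark 2, gives

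$$
\mathbb E\,(u^TW)=\Bigg(1+\frac{\sigma^2}{2n}\sum_{j\ne i}\frac{\lambda_i-3\lambda_j}{d_j^2}\Bigg)Z_i+O(\sigma^3).
$$

The scores are thus biased in general, and each zero eigenvalue adds $\sigma^2/(2n\lambda_i)$ to the factor. As the factor is common to all observations, this bias only rescales an axis of a score plot.

## 4. Examples – the need for the corrections

Both examples have normal errors and $i=1$. They satisfy the assumptions of HT and can be checked without the theorems above.

First, let $p=n=3$ and $X=\operatorname{diag}(3,\sqrt6,\sqrt3)$, so that $S=\operatorname{diag}(3,2,1)$ and the $v_j$ are the coordinate vectors. Let $\Sigma$ have unit diagonal, $c_{12}=1/2$ and $c_{13}=c_{23}=0$. With $J=\operatorname{diag}(1,1,-1)$, the matrix $JWJ$ has the same distribution as $W$. Replacing $W$ by $JWJ$ replaces the almost surely unique $u$ by $Ju$ and leaves $t$ unchanged. The third loading therefore has mean exactly zero under either scaling, in agreement with (8). The printed formula gives the leading term

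$$
\frac{\sigma^2}{3}\,\frac{\lambda_3c_{21}}{d_3d_2}=\frac{\sigma^2}{12}.
$$

Second, let $p=2$, $n=1$, $X=(1,0)^T$ and $\Sigma=I$, and write $W=(w_1,w_2)^T$. On the event $\|\sigma U\|\le1/2$, the score is $w_1+w_2^2/w_1$ under (2) and $(w_1^2+w_2^2)^{1/2}$ under unit scaling. The complement has exponentially small probability, and both scores are always bounded by $2\|W\|$ in absolute value. The biases are therefore $\sigma^2+O(\sigma^3)$ and $\sigma^2/2+O(\sigma^3)$, in agreement with (10) and Remark 2. The printed formula gives $O(\sigma^3)$.

In the second example, the uncapped vector is $u/t=(1,w_2/w_1)^T$. This ratio of independent normal variables has no expectation, which is the reason for the cap in (2).

## 5. Discussion

The proof saves work in three places. The vector $y$ replaces separate second-order expansions of the eigenvalue, the eigenvector and the scores. One matrix identity replaces the moments of the individual terms in those expansions, so that coordinates enter only when the answers are read off. Finally, Lemma 1 holds for every error matrix. We therefore need neither differentiability of the eigenpair nor a separate argument for the event that an unbounded error closes the eigenvalue gap. This comparison refers to the derivation described in the article of HT, as we have not had access to its online supplement.

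Remark 1 of HT identifies, for homogeneous error, the mean eigenpair with the eigenpair of the mean matrix. This is not exact: in the second example above, $\lambda_W=\|W\|^2$ has bias $2\sigma^2$ rather than $\sigma^2$. Equation (3) can be seen as a repair of that shortcut, with $(D-\delta I)e$ supplying the missing term.

As in HT, the results are small-error expansions for a fixed data matrix. We make no claim of uniformity as $p$ grows or as the eigenvalue gap shrinks.

## Appendix A. Proof of Lemma 1

Weyl's inequality states that the $i$th largest eigenvalues of symmetric matrices $S$ and $S+D$ differ by at most $\|D\|$ (Stewart & Sun, 1990). Thus $|\delta|\le\|D\|=O_*(\sigma)$. Multiplying $(\lambda I-S)u=(D-\delta I)u$ by $R$ gives the familiar bound (compare Yu *et al.*, 2015)

$$
s:=\sqrt{1-t^2}=\|(I-P)u\|\le2\|R\|\,\|D\|=O_*(\sigma).
$$

By (2), $\|(I-P)e\|\le2s$. Moreover, $v^Te=0$ if $t\ge1/2$, and otherwise $|v^Te|\le1\le2s^3$. Hence $e=O_*(\sigma)$ and $Pe=O_*(\sigma^3)$.

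The first expression in (3) gives $v^Ty=\delta$ and $Ry=e-Pe$. The second gives $y=\sigma Av+O_*(\sigma^2)$. ∎

## Appendix B. Proof of Theorems 1–3

Orders $O_*$ add under multiplication, and by (A2) an $O_*(\sigma^a)$ term has expectation $O(\sigma^a)$. In particular, if $L$ is linear in $U$, and hence centred, then

$$
Y=\sigma L+O_*(\sigma^2)\quad\text{implies}\quad\operatorname{Var}Y=\sigma^2\,\mathbb E(LL^T)+O(\sigma^3). \tag{12}
$$

### B.1. Proof of Theorem 1

Let $M$ be a fixed symmetric matrix. The summands of $A$ in (1) are independent and centred, so products of different summands have mean zero. Multiplying out the remaining products gives

$$
\begin{aligned}
\mathbb E(AMA)&=\frac1{n^2}\sum_r\left\{X_rX_r^TM\Sigma+\Sigma MX_rX_r^T+\operatorname{tr}(M\Sigma)X_rX_r^T+(X_r^TMX_r)\Sigma\right\}\\
&=\frac1n\left\{SM\Sigma+\Sigma MS+\operatorname{tr}(M\Sigma)S+\operatorname{tr}(MS)\Sigma\right\}.
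\end{aligned} \tag{13}
$$

For $M=P$, this reads $\mathbb E\{(Av)(Av)^T\}=\Gamma$. The variance of $y$ now follows from (4) and (12).

For the mean, (4) gives $\delta=\sigma v^TAv+O_*(\sigma^2)$ and $e=\sigma RAv+O_*(\sigma^2)$. As $(v^TAv)RAv=RAPAv$, averaging the right side of (3) yields

$$
\mathbb E\,y=\sigma^2\left\{\Sigma v+\mathbb E(ARA)v-R\Gamma v\right\}+O(\sigma^3).
$$

Using (13) with $M=R$, together with $Sv=\lambda v$ and $Rv=0$, we find

$$
n\,\mathbb E(ARA)v=SR\Sigma v+\lambda\operatorname{tr}(R\Sigma)v+\operatorname{tr}(RS)\Sigma v,\qquad nR\Gamma v=2\lambda R\Sigma v.
$$

The expression in braces is therefore $\mu$. ∎

### B.2. Proof of Theorem 2

By (4), (12) and Theorem 1, the mean and variance of $\delta$ are $\sigma^2v^T\mu$ and $\sigma^2v^T\Gamma v$, and those of $e$ are $\sigma^2R\mu$ and $\sigma^2R\Gamma R$, all up to $O(\sigma^3)$. From (5),

$$
v^T\mu=c_{ii}+\frac{\lambda\operatorname{tr}(R\Sigma)+c_{ii}\operatorname{tr}(RS)}{n},\qquad v^T\Gamma v=\frac{4\lambda c_{ii}}{n},
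$$

and, for $j,l\ne i$,

$$
v_j^TR\mu=\frac{c_{ji}}{d_j}\left(1+\frac{\operatorname{tr}(RS)}{n}+\frac{\lambda_j-2\lambda}{nd_j}\right),\qquad v_j^TR\Gamma Rv_l=\frac{\lambda c_{jl}+\lambda_jc_{ii}\mathbf 1_{\{j=l\}}}{nd_jd_l}. \tag{14}
$$

The coordinates of $R\mu$ and $R\Gamma R$ involving $v_i$ vanish. These are formulas (6)–(9), because

$$
\operatorname{tr}(R\Sigma)=\sum_{j\ne i}\frac{c_{jj}}{d_j},\qquad\operatorname{tr}(RS)=\sum_{j\ne i}\frac{\lambda_j}{d_j},\qquad\frac{\lambda_j-2\lambda}{d_j}=-2-\frac{\lambda_j}{d_j}.\qquad ∎
$$

### B.3. Proof of Theorem 3

By definition,

$$
\Delta Z_{ik}=X_k^Te+\sigma v^TU_k+\sigma e^TU_k.
$$

Only the $k$th summand of $A$ is correlated with $U_k$, so

$$
K:=\mathbb E(RAv\,U_k^T)=\frac1nR\left(X_kv^T+Z_{ik}I\right)\Sigma.
$$

Since $e=\sigma RAv+O_*(\sigma^2)$, we have $\mathbb E(e^TU_k)=\sigma\operatorname{tr}K+O(\sigma^2)$, and (12) applies to $\Delta Z_{ik}$ with $L=X_k^TRAv+v^TU_k$. Hence

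$$
\begin{aligned}
\mathbb E\,\Delta Z_{ik}&=\sigma^2\left(X_k^TR\mu+\operatorname{tr}K\right)+O(\sigma^3),\\
\operatorname{Var}\Delta Z_{ik}&=\sigma^2\left(X_k^TR\Gamma RX_k+c_{ii}+2X_k^TKv\right)+O(\sigma^3).
\end{aligned}
$$

As $X_k=\sum_jZ_{jk}v_j$, the terms involving $\mu$ and $\Gamma$ are given by (14), and

$$
\operatorname{tr}K=\frac1n\sum_{j\ne i}\frac{c_{ji}Z_{jk}+c_{jj}Z_{ik}}{d_j},\qquad X_k^TKv=\frac1n\sum_{j\ne i}\frac{c_{ii}Z_{jk}+c_{ji}Z_{ik}}{d_j}Z_{jk}.
$$

This proves (10) and (11). ∎

### B.4. Unit-length eigenvectors

By (2), $\|v_W\|^2=1+h$ with $h\ge0$. By (4),

$$
h=2v^Te+\|e\|^2=\sigma^2\|RAv\|^2+O_*(\sigma^3).
$$

Since $|(1+h)^{-1/2}-1+h/2|\le h^2$ for $h\ge0$, it follows that

$$
u=v_W-\tfrac12\sigma^2\|RAv\|^2v+O_*(\sigma^3),\qquad u^TW=Z_W-\tfrac12\sigma^2\|RAv\|^2Z_i+O_*(\sigma^3).
$$

The first-order terms are unchanged, so the variance formulas persist by (12). Finally, $\tfrac12\mathbb E\|RAv\|^2=\tfrac12\operatorname{tr}(R\Gamma R)=\kappa$ by (14), which proves Remark 2. ∎
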